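# OPTIMAL CONVERGENCE RATES FOR MULTI-OBJECTIVE SIMULATION OPTIMIZATION ALGORITHMS THAT RETURN NONDOMINATED SAMPLE MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study algorithms that spend $N$ simulation replications on a $d$-objective problem and return the points whose sample means are nondominated. We assume Lipschitz objectives and independent replications whose errors have bounded densities with sufficiently fast polynomial decay. On every problem with a nondegenerate $(d-1)$-dimensional Pareto set, the modified coverage error, hypervolume difference, coverage error, and Hausdorff distance of every such algorithm are at least of order $N^{-3/(3d-1)}$. For the first two indicators, this order is attained when the objectives are known. It is also attained for unknown, infinitely differentiable objectives on a box, provided that $d\ge3$ or the objectives are strongly convex. Under normal errors, we determine two further optimal exponents for these two indicators, up to logarithmic factors: $1/(d+1)$ for the best design fixed in advance for the problem, and $\max\{1/(q+2),(d-1)/(dq)\}$ in the worst case over Lipschitz problems in $q$ variables.

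## 1 INTRODUCTION

Consider the question of how fast an algorithm can converge on the multi-objective simulation optimization (MOSO) problem

$$\text{minimize}\quad f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q,$$

where $d\ge2$ and one replication at $x$ yields an unbiased observation of $f(x)$. Let $\mathcal E$ be the efficient set and $\mathcal P=f(\mathcal E)$ the Pareto set.

We work in the framework of Hunter and Ondes (2023). An *algorithm* visits a nonempty finite set $\mathcal X_m$ and takes $n_x$ replications at each $x\in\mathcal X_m$, where $\sum_x n_x\le N$. It forms the sample means $\bar F(x,n_x)$ and returns

$$\hat{\mathcal E}(N):=\{x\in\mathcal X_m:\ \text{no }\bar F(x',n_{x'})\text{ with }x'\in\mathcal X_m\text{ dominates }\bar F(x,n_x)\}.\tag{1}$$

The location of each replication, and the decision to stop, may depend on $N$, on all earlier observations, and on independent randomization. A *fixed design* chooses $\mathcal X_m$ and all the $n_x$ before observing anything. Performance indicators compare the true image $f(\hat{\mathcal E}(N))$ with $\mathcal P$.

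Hunter and Ondes (2023) examine four indicators. They bound the modified coverage error by a multiple of $t+\delta$, where $t$ is the dispersion of $\mathcal X_m$ and $\delta$ bounds the errors of the sample means. They leave its rate of decay, and bounds on the hypervolume difference, to future work. Ondes and Hunter (2025) derive finite-time bounds and budget trade-offs for equal allocation on space-filling designs; the single-objective antecedent is Yakowitz et al. (2000). Under normal errors, balancing $t$ against $\delta$ gives the order $(\log N/N)^{1/(q+2)}$. We determine how far this order can be improved by any choice of points and sample sizes.

### 1.1 Challenges in Bounding Performance Indicators from Below

Two difficulties arise.

**D.1** Statistical indistinguishability is not enough. Except for the Hausdorff distance, the indicators never increase when points are added. A procedure free to return any set could therefore return a very fine grid without simulating. A lower bound must use the output rule (1).

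**D.2** The sample sizes may depend on the observations. An algorithm can watch a running mean and stop when it occupies a convenient position, a form of what Anscombe (1954) discusses as sampling to a foregone conclusion. Results on independent random vectors do not apply to the final sample means.

The closest lower bound we know is that of Marescaux and Hansen (2021), who show that the hypervolume of $K$ points on a suitably regular bi-objective front cannot converge faster than $1/K$. It does not account for noise. For independent, identically distributed vectors, Barndorff-Nielsen and Sobel (1966) study the number of nondominated vectors, and Brightwell (1992) studies the largest mutually nondominated subset, which has order $m^{1-1/d}$ for $m$ uniform points in a cube. Our main estimate is a counterpart of the latter result for adaptively stopped sample means.

### 1.2 Summary of Contributions

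Our results require the assumptions in §2.2, including independent replications with a density.

1. Every algorithm returns $O(N^{3(d-1)/(3d-1)})$ points in expectation. Hence, on every problem with a nondegenerate Pareto set, all four indicators are at least of order $N^{-3/(3d-1)}$, even if the algorithm knows $f$. For fixed designs with normal errors, the bound is $N^{-1/(d+1)}$ (Theorem 1).
2. For the modified coverage error and the hypervolume difference, algorithms that know $f$ match the first bound up to a constant and the second up to a logarithm. Matching the first bound requires no such knowledge for infinitely differentiable objectives on a box, if $d\ge3$ or the objectives are strongly convex (Theorem 2).
3. For the same two indicators, the minimax exponent over Lipschitz problems with normal errors is $\max\{1/(q+2),(d-1)/(dq)\}$. Thus the exponent obtained from $t+\delta$ is optimal on this class if and only if $q\ge2(d-1)$ (Theorem 3).

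For example, take two conflicting, strictly convex quadratics on a rectangle with normal errors, as in Figure 1 of Hunter and Ondes (2023). The best rate for these two indicators is exactly $N^{-3/5}$, which is faster than the Monte Carlo rate, while no fixed design improves on $N^{-1/3}$.

Informally, accuracy $w$ requires about $w^{-(d-1)}$ returned points, whose sample means must fit in a layer of thickness about $w$. Between replications $n$ and $2n$, a running mean takes $n$ values in a range of width $n^{-1/2}$, so it visits the layer about $wn^{3/2}$ times. Each returned point therefore costs about $w^{-2/3}$ replications, and $N\approx w^{-(d-1/3)}$.

After the preliminaries in §2, we prove the three theorems in §3–§5 and conclude in §6.

## 2 PRELIMINARIES

### 2.1 Notation and Terminology

We write $y\leqq y'$ and $y<y'$ for weak and strict inequality in every coordinate. The vector $y$ *dominates* $y'$ if $y\leqq y'$ and $y\ne y'$. An *antichain* is a set in which no member dominates another. The norm $\|\cdot\|$ is Euclidean, $1_d$ is the vector of ones, and $\Pi$ is the orthogonal projection onto $1_d^\perp$. Positive constants $c,C$ may change from line to line. They may depend on the problem, but never on $N$ or the algorithm.

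Partition $\mathbb R^d$ into the *$r$-cubes* $v+[0,r)^d$, $v\in r\mathbb Z^d$, where $r\le1$. An antichain cannot meet two $r$-cubes that differ by a nonzero multiple of $1_d$. Therefore,

$$\text{an antichain in a fixed bounded set meets at most } Cr^{-(d-1)} \text{ of the } r\text{-cubes}.\tag{2}$$

Let $\mathcal A^+:=\mathcal A+[0,\infty)^d$ and $\operatorname{dist}_p(\mathcal A,\mathcal B):=\sup_{y\in\mathcal A}\inf_{y'\in\mathcal B}\|y-y'\|_p$. Fix $p\in[1,\infty]$ and a reference point $z\in\mathbb R^d$. For finite nonempty $\mathcal A\subseteq f(\mathcal X)$, the four indicators are:

- the modified coverage error $\mathrm{MC}(\mathcal A):=\operatorname{dist}_p(\mathcal P^+,\mathcal A^+)$;
- the hypervolume difference $\mathrm{HVD}(\mathcal A):=\operatorname{vol}\{y\in\mathcal P^+\setminus\mathcal A^+:y\leqq z\}$;
- the coverage error $\operatorname{dist}_p(\mathcal P,\mathcal A)$;
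- the Hausdorff distance $\mathbb H_p(\mathcal P,\mathcal A):=\max\{\operatorname{dist}_p(\mathcal P,\mathcal A),\operatorname{dist}_p(\mathcal A,\mathcal P)\}$.

When the argument is omitted, it is $f(\hat{\mathcal E}(N))$. We also use the additive epsilon indicator (Zitzler et al. 2003),

$$\Delta(\mathcal A):=\sup_{y\in\mathcal P}\ \min_{a\in\mathcal A}\ \max_k\,(a_k-y_k).$$

These quantities satisfy

$$\Delta\le\mathrm{MC}\le d^{1/p}\Delta,\qquad \mathrm{MC}\le\operatorname{dist}_p(\mathcal P,\mathcal A)\le\mathbb H_p(\mathcal P,\mathcal A),\qquad \mathrm{HVD}\le C\Delta.\tag{3}$$

The first two chains follow from the definitions. For the last inequality, note that $\mathcal P^++\Delta1_d\subseteq\mathcal A^+$. Each line parallel to $1_d$ therefore meets the bounded region defining $\mathrm{HVD}$ in length at most $\sqrt d\,\Delta$.

### 2.2 Assumptions

Assumptions 1 and 2 hold throughout.

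**Assumption 1** The set $\mathcal X$ is compact and convex with nonempty interior. For all $x,x'\in\mathcal X$, we have $\|f(x)\|_\infty\le b$ and $\|f(x)-f(x')\|_\infty\le\ell\|x-x'\|$.

**Assumption 2** A replication at $x$ equals $f(x)+\varepsilon$. Given the past, $\varepsilon$ has mean zero and a density $g_x$ that depends only on $x$ and satisfies $g_x(y)\le B(1+\|y\|)^{-(2d+3)}$.

The errors may be correlated across objectives, but common random numbers are excluded. We say the errors are *normal* if every $g_x$ is the $N(0,\Sigma)$ density for one positive definite $\Sigma$.

A point $y\in f(\mathcal X)$ is *properly Pareto* (Geoffrion 1968) if, for some $\kappa\ge1$,

$$\|y'-y\|_\infty\le\kappa\max_k\,(y'_k-y_k)\quad\text{for all }y'\in f(\mathcal X).\tag{4}$$

The following nondegeneracy condition is needed only for Lemma 4 and Theorem 1.

**Assumption 3** The properly Pareto points $y<z$ project under $\Pi$ onto a set of positive $(d-1)$-dimensional measure.

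The image of a minimizer of a positively weighted sum of the objectives satisfies (4). Hence, if $z$ strictly exceeds every Pareto point, Assumption 3 holds for two strictly convex objectives with distinct minimizers in $\mathcal X$. It also holds for $f_k(x)=\|x-c_k\|^2$ with affinely independent $c_1,\dots,c_d\in\mathcal X$.

We do not impose the condition of Hunter and Ondes (2023, Assumption 3) that closeness in one objective forces closeness in all. That condition makes each $f_k$ a continuous injective, hence strictly monotone, function of $f_1$. Then either $\mathcal P$ is a single point or every feasible point is efficient.

Let $S_j$ be the sum of $j$ independent errors at a point $x$, and let $g_{x,j}$ be its density.

**Lemma 1** There are $c$, $C$, and $j_0$, depending only on $d$ and $B$, such that

1. $\mathbb P\{\|S_j\|\ge u\}\le C(1+u/\sqrt j)^{-(d+2)}$ for all $u\ge0$;
2. $g_{x,j}(y)\le Cj^{-d/2}(1+\|y\|/\sqrt j)^{-(d+2)}$;
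3. $g_{x,j}(y)\ge cj^{-d/2}$ whenever $j\ge j_0$ and $\|y\|_\infty\le16\sqrt j$.

For normal errors, we may take $j_0=1$.

*Proof.* The moments of order $d+2$ of the errors are uniformly bounded. The Marcinkiewicz–Zygmund inequality gives $\mathrm E\|S_j\|^{d+2}\le Cj^{(d+2)/2}$, and Part 1 follows from Markov's inequality.

Every one-dimensional marginal of $g_x$ has a uniformly bounded density, so the eigenvalues of the covariance matrix lie in $[c,C]$. We use Theorem 1.1 of Bobkov and Götze (2024): for $j$ independent copies of a mean-zero vector $Y\in\mathbb R^d$ with identity covariance and density at most $M$, the density of their sum divided by $\sqrt j$ is uniformly within

$$C^dM^2j^{-1/2}\sup_{\|\theta\|=1}\mathrm E|\theta^\top Y|^3$$

of the standard normal density. Applied to the standardized errors, this yields Part 3 and $\sup g_{x,j}\le Cj^{-d/2}$. For normal errors, Part 3 is immediate for every $j$.

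Part 2 holds for $j=1$ by assumption. For $j\ge2$, let $j'=\lfloor j/2\rfloor$ and $j''=j-j'$. If two vectors sum to $y$, one has norm at least $\|y\|/2$. Splitting the convolution accordingly,

$$g_{x,j}(y)\le(\sup g_{x,j'})\,\mathbb P\{\|S_{j''}\|\ge\|y\|/2\}+(\sup g_{x,j''})\,\mathbb P\{\|S_{j'}\|\ge\|y\|/2\}.$$

Now apply Part 1. □

## 3 LOWER BOUNDS FOR A GIVEN PROBLEM

We first bound the number of returned points, and then convert that bound into one on the indicators.

### 3.1 An Upper Bound on the Number of Returned Points

For $w>0$ and $\rho\in(0,\infty]$, call a Borel set $T\subseteq\mathbb R^d$ *$(w,\rho)$-thin* if

$$\int_{\mathbb R}\frac{\mathbf 1\{y+s1_d\in T\}}{1+\|y+s1_d\|^2/\rho^2}\,ds\le w\quad\text{for all }y\in\mathbb R^d.$$

The denominator equals one when $\rho=\infty$. For finite $\rho$, it lets us handle unbounded errors without losing a logarithm.

**Lemma 2** Let $T$ be $(w,\rho)$-thin, let $a\in\mathbb R^d$, and let $j,\nu$ be positive integers with $\sqrt j/\nu\le\rho$. Then

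$$\mathbb P\{a+S_j/\nu\in T\}\le C\,(1+\|a\|^2/\rho^2)\,w\nu/\sqrt j,$$

where $C$ depends only on $d$ and $B$.

*Proof.* Let $\tau=\sqrt j/\nu$. Since $\tau\le\rho$,

$$1+\|y\|^2/\rho^2\le2(1+\|a\|^2/\rho^2)(1+\|y-a\|/\tau)^2.$$

By Lemma 1, the density of $a+S_j/\nu$ at $y$ is therefore at most

$$\frac{C\tau^{-d}}{(1+\|y-a\|/\tau)^{d+2}}\le\frac{1+\|a\|^2/\rho^2}{1+\|y\|^2/\rho^2}\cdot\frac{C\tau^{-d}}{(1+\|\Pi(y-a)\|/\tau)^{d}}.$$

Integrate over $T$, first along $1_d$ and then over $1_d^\perp$. Thinness bounds the integral of the first factor by $(1+\|a\|^2/\rho^2)w$. The second factor is constant along $1_d$ and integrates to $C/\tau$ over $1_d^\perp$. □

Next, we cover all antichains by a small family of thin sets. The count by lattice paths is standard; see, e.g., Moshkovitz and Shapira (2014).

**Lemma 3** For every integer $L\ge1$ and $\rho\in(0,\infty)$, there is a family $\mathcal T$ of at most $4^{L^{d-1}}$ sets, each $(\pi\rho/L,\rho)$-thin, such that every antichain in $\mathbb R^d$ lies in some member of $\mathcal T$.

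*Proof.* Partition $\mathbb R$ into $L$ consecutive intervals, over each of which $(1+u^2/\rho^2)^{-1}$ integrates to $\pi\rho/L$. Let $\iota(y)\in\{1,\dots,L\}^d$ list the intervals that contain the coordinates of $y$. For each upward closed subset $U$ of $\{1,\dots,L\}^d$, define

$$T_U:=\{y:\iota(y)\in U,\ \iota(y)-1_d\notin U\}.$$

Fixing the last $d-2$ coordinates cuts $U$ into $L^{d-2}$ planar sections. Each section is determined by one of $\binom{2L}{L}\le4^L$ monotone lattice paths, which gives the count.

Given an antichain $\mathcal A$, let $U$ be the upward closure of $\iota(\mathcal A)$. If $y\in\mathcal A$ and $\iota(y)-1_d\in U$, then $\iota(y')<\iota(y)$ for some $y'\in\mathcal A$. This implies $y'<y$, a contradiction. Thus $\mathcal A\subseteq T_U$.

Finally, let $U$ be any upward closed set, and suppose $y$ and $y'=y+s1_d$ lie in $T_U$, where $s>0$. If $\iota(y)<\iota(y')$, then $\iota(y')-1_d\in U$, which is false. Hence some coordinate stays in a single interval along the segment from $y$ to $y'$. The weighted integral over that segment is then at most $\pi\rho/L$. Taking the supremum over such segments on a line proves thinness. □

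**Proposition 1** For every algorithm,

$$\mathrm E|\hat{\mathcal E}(N)|\le\sum_{n\in\{1,2,4,\dots\},\ n\le N}\min\Big\{\frac Nn,\ C\big((1+b\sqrt n)N\big)^{1-1/d}\Big\}.\tag{5}$$

In particular, $\mathrm E|\hat{\mathcal E}(N)|\le CN^{3(d-1)/(3d-1)}$. If $f\equiv0$ and $N\ge2$, then $\mathrm E|\hat{\mathcal E}(N)|\le CN^{1-1/d}\log N$.

*Proof.* Fix $n$, and let $K_n$ be the number of returned points with $n\le n_x<2n$. The budget gives $K_n\le N/n$. For the other bound, let $\rho=b+n^{-1/2}$ and take $\mathcal T$ from Lemma 3, with $L$ chosen below.

*Blocks.* When the algorithm requests the $n$th replication at a point, generate replications $n,\dots,2n-1$ at that point at once, and reveal each only if it is requested. This does not change the law of the algorithm's observations. Call these replications a *block*, and let $J\le N/n$ be the number of blocks.

Let $\mathcal F_i$ contain everything generated before block $i$, including whether that block occurs and its location $X_i$. Let $V_i$ be the sum of the first $n-1$ errors at $X_i$, and set $W_i=1+\|V_i\|^2/n$. Both are $\mathcal F_i$-measurable.

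Consider the sum, over the points visited so far, of the squared norm of the total of the first $\min\{n_x,n-1\}$ errors at $x$. Each error has conditional mean zero, so each replication increases this sum by at most $C$ in conditional expectation. Its final value is at least $\sum_{i\le J}\|V_i\|^2$. Therefore,

$$\mathrm E\sum_{i\le J}W_i\le CN/n.\tag{6}$$

*One thin set.* Say that block $i$ *hits* $T$ if the sample mean at $X_i$ lies in $T$ at some sample size $\nu\in[n,2n)$. For $\nu=n-1+j$, this mean equals $a+S_j/\nu$, where $a=f(X_i)+V_i/\nu$ and $S_j$ is a sum of $j$ new errors. We have $1+\|a\|^2/\rho^2\le CW_i$ and $\sqrt j/\nu\le\rho$. By Lemma 2, for every $T\in\mathcal T$,

$$\mathbb P\{\text{block }i\text{ hits }T\mid\mathcal F_i\}\le CW_i\frac\rho L\sum_{j=1}^n\frac{2n}{\sqrt j}\le\theta W_i,\qquad\theta:=\frac{C\rho n^{3/2}}L.$$

If $\chi_i$ is the indicator of this hit, then $\mathrm E[\exp(\chi_i)\mid\mathcal F_i]\le\exp(2\theta W_i)$. Let $Z_T=\sum_{i\le J}\chi_i$. Successive conditioning gives

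$$\mathrm E\exp\Big(Z_T-2\theta\sum_{i\le J}W_i\Big)\le1.\tag{7}$$

*All thin sets.* The returned sample means form an antichain, so $K_n\le\max_{T\in\mathcal T}Z_T$. The quantity subtracted in (7) does not depend on $T$. Summing (7) over $\mathcal T$, and using Jensen's inequality and (6), we obtain

$$\mathrm EK_n\le\log|\mathcal T|+2\theta\,\mathrm E\sum_{i\le J}W_i\le L^{d-1}\log4+\frac{C(1+b\sqrt n)N}{L}.$$

The choice $L=\lceil((1+b\sqrt n)N)^{1/d}\rceil$ proves (5).

In (5), use the second term of the minimum for $n\le N^{2/(3d-1)}$ and the first term otherwise. Both geometric sums are $O(N^{3(d-1)/(3d-1)})$. If $f\equiv0$, take $b=0$ and use the second term for every $n$. □

### 3.2 A Smaller Upper Bound for Fixed Designs

**Proposition 2** If the errors are normal, every fixed design satisfies $\mathrm E|\hat{\mathcal E}(N)|\le CN^{(d-1)/(d+1)}$.

*Proof.* Condition on the design, and fix a power of two $n$. Split the points with $n\le n_x<2n$ into $G\le Cn^{(d-1)/2}$ groups, so that the values of $\Pi f$ within a group have diameter at most $n^{-1/2}$. A returned point must be nondominated within its group.

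Consider a group of $m\ge1$ points, and let $\Lambda=\sqrt{\log(m+2)}$. Number first a member with the smallest value of $\sum_kf_k$. Subtract its true objective vector from all the sample means and multiply by $\sqrt n$. This gives independent normal vectors $Y_i$ with covariances between $\Sigma/2$ and $\Sigma$. Their means are $s_i1_d+v_i$, where $s_i\ge0$, $\|v_i\|\le1$, and $\mathrm EY_1=0$.

Outside an event of probability at most $1/m$, every $Y_i$ is within $C_1\Lambda$ of its mean. The exceptional event contributes at most one to the expected count. On its complement, $Y_1$ dominates each $Y_i$ with $s_i>2C_1\Lambda+1$, so we may discard these indices. The remaining vectors, and their means, then lie in a cube of side $C\Lambda$ centered at the origin.

Cover this cube by $C\Lambda^{2d}$ disjoint cubic cells of side $1/\Lambda$. We bound the unconditional expected number of remaining vectors that are nondominated within their own cell. On a cell, each log-density has gradient of norm at most $C\Lambda$, so it varies by at most $C$. Condition on which $m'$ vectors fall in the cell, and rescale the cell to $[0,1]^d$. These vectors are independent with densities in $[c,C]$. The expected number of nondominated ones is at most

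$$Cm'\int_{[0,1]^d}\exp\{-c(m'-1)u_1\cdots u_d\}\,du\le C\log^{d-1}(m'+2),$$

because a product of $d$ uniform variables has density $(\log(1/s))^{d-1}/(d-1)!$.

The group thus contributes at most $C\log^{2d-1}(m+2)\le Cm^{1/4}$. By Hölder's inequality,

$$\mathrm EK_n\le CG^{3/4}(N/n)^{1/4}\le Cn^{(3d-5)/8}N^{1/4}.$$

Sum this bound over powers of two $n\le N^{2/(d+1)}$, and use $K_n\le N/n$ for the others. □

### 3.3 A Lower Bound on the Performance Indicators

The next lemma is a $d$-objective version of the bound of Marescaux and Hansen (2021).

**Lemma 4** Under Assumption 3, every finite nonempty $\mathcal A\subseteq f(\mathcal X)$ satisfies $\min\{\Delta(\mathcal A),\mathrm{HVD}(\mathcal A)\}\ge c|\mathcal A|^{-1/(d-1)}$.

*Proof.* Let $\mathcal Q_\kappa\subseteq\mathcal P$ be the compact set of points $y\leqq z-\kappa^{-1}1_d$ that satisfy (4). By Assumption 3, there is an integer $\kappa$ for which $\Pi\mathcal Q_\kappa$ has measure $v>0$. Let $u=c|\mathcal A|^{-1/(d-1)}$ with $c\le1/\kappa$.

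If $y\in\mathcal Q_\kappa$ and $y+u1_d\in\mathcal A^+$, then (4) places $y$ within $L_\infty$-distance $\kappa u$ of $\mathcal A$. Such points project onto a set of measure at most $C|\mathcal A|(\kappa u)^{d-1}$, which is at most $v/2$ for small $c$.

For every other $y\in\mathcal Q_\kappa$, the segment from $y$ to $y+u1_d$ lies in $\mathcal P^+\setminus\mathcal A^+$ and below $z$. Hence $\Delta(\mathcal A)\ge u$, and Fubini's theorem gives $\mathrm{HVD}(\mathcal A)\ge uv/2$. □

Markov's inequality applied to Propositions 1 and 2, together with Lemma 4 and (3), gives our main result.

**Theorem 1** Let Assumptions 1–3 hold. There is $c>0$ such that, for every $N$, every $\alpha\in(0,1)$, and every algorithm of the form (1), all four indicators are at least

$$c\,\alpha^{1/(d-1)}N^{-3/(3d-1)}$$

with probability at least $1-\alpha$. The algorithm may depend on $f$ and on the error distributions. For fixed designs with normal errors, the same holds with $N^{-1/(d+1)}$ in place of $N^{-3/(3d-1)}$.

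## 4 MATCHING UPPER BOUNDS

We now construct algorithms that attain these rates. The main step is a stopping rule that steers sample means into prescribed, mutually nondominated positions.

### 4.1 A Stopping Rule That Determines the Returned Set

**Lemma 5** Let $0<r\le j_0^{-1/2}$ and $0<w\le r^3$. Let distinct vectors $a_1,\dots,a_K\in w\mathbb Z^d$ form an antichain. Let $\mathcal N_1,\dots,\mathcal N_K\subseteq\mathcal X$ be infinite sets with $\|f(x)-a_i\|_\infty\le2r$ for all $x\in\mathcal N_i$. There is a sampling rule, depending only on $r$, $w$, the $a_i$, and the $\mathcal N_i$, that samples only previously unvisited points and ends with points $x_i'\in\mathcal N_i$ such that

1. the sample means at $x_1',\dots,x_K'$ form an antichain;
2. the sample mean at $x_i'$ is $<a_i-3r1_d$;
3. every other point sampled by the rule has sample mean $\geqq a_i-3r1_d$ for some $i$.

Its expected number of replications is at most $Crw^{-d}$, where $C$ depends only on $d$, $b$, and $B$.

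*Proof.* Group the indices according to the $r$-cube that contains $a_i$. Since $\|a_i\|_\infty\le b+2$, there are at most $Cr^{-(d-1)}$ groups by (2). For each $i$, create two *slots*

$$a_i-5r1_d+\tfrac w2e_k+[0,\tfrac w2)^d,\qquad k=1,2,$$

where $e_k$ is the $k$th unit vector. For $i\ne i'$, each of $a_i$ and $a_{i'}$ exceeds the other by at least $w$ in some coordinate. The two slots of one index are ordered oppositely in the first two coordinates. Hence points in different slots are incomparable.

A group of $J$ indices shares its $2J$ slots. If $i$ is in the group, every point of these slots is $<a_i-3r1_d$ and is within $L_\infty$-distance $8r$ of $f(x)$ for all $x\in\mathcal N_i$.

Let $n=\lceil r^{-2}\rceil$. Treat the indices in turn, repeating the following *attempt* for index $i$ until it succeeds.

> Choose an unvisited $x\in\mathcal N_i$ and sample it sequentially. If its sample mean lies in a free slot of the group of $i$ at some sample size $\nu\in[n,2n)$, stop at the first such $\nu$, occupy that slot, and set $x_i'=x$. Otherwise the attempt fails, and sampling continues until the first $\nu\ge2n$ at which the sample mean is $\geqq a_i-3r1_d$.

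Properties 1–3 hold by construction. It remains to bound the cost.

*Length of an attempt.* If an attempt continues past a sample size $\nu\ge2n$, then $\|S_\nu\|>\nu r$. By Lemma 1, this event has probability at most $C(\nu r^2)^{-2}$. Summing over $\nu$ shows that the expected length of an attempt is at most $Cn$.

*Probability of success.* Let $T$ be the union of the free slots of the group, of which there are at least $J$. Let $Z$ count the $\nu\in[n,2n)$ with $f(x)+S_\nu/\nu\in T$ for the unstopped sequence. The attempt succeeds exactly when $Z>0$.

For these $\nu$, we have $\nu\ge j_0$ and $8r\nu\le16\sqrt\nu$. By Part 3 of Lemma 1, the sample mean has density at least $cr^{-d}$ on $T$. Thus

$$\mathrm EZ\ge cnJ(w/r)^d.$$

A line parallel to $1_d$ meets at most one slot, so $T$ is $(w,\infty)$-thin. Conditioning on the history up to the first visit and applying Lemma 2 gives

$$\mathrm E[Z\mid Z>0]\le1+\sum_{j=1}^n\frac{Cwn}{\sqrt j}\le1+Cwr^{-3}\le C.$$

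Therefore $\mathbb P\{Z>0\}\ge cnJ(w/r)^d$.

Both estimates hold conditionally on everything preceding the attempt. The expected cost of one index is thus at most $C(r/w)^d/J$, and that of a group is at most $C(r/w)^d$. Multiplying by the number of groups gives $Crw^{-d}$. □

### 4.2 A Pilot Estimator for Smooth Objectives

Lemma 5 needs the objective values only to accuracy $r$, which is much coarser than $w$. A routine interpolation estimate suffices to supply the $a_i$.

**Lemma 6** Let $\mathcal X$ be a box, and let $f$ be infinitely differentiable on a neighborhood of $\mathcal X$. For large $N$, a fixed design that does not depend on $f$ and uses at most $N/2$ replications yields a continuous estimator $\hat f$ that equals the sample mean at each design point. With probability at least $1-CN^{-1/10}$,

$$\sup_x\|\hat f(x)-f(x)\|_\infty\le CN^{-2/5},\quad\text{and each }\hat f_k-f_k\text{ is }CN^{-7/20}\text{-Lipschitz}.$$

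*Proof.* Divide each edge of $\mathcal X$ into $M=\lceil N^{1/(20q)}\rceil$ equal parts. On each sub-box, interpolate at the equally spaced tensor grid, including endpoints, by a polynomial of degree $10q$ in each variable. The interpolants agree on common faces. There are $m\le CN^{1/20}$ nodes, and we take $\lfloor N/(2m)\rfloor$ replications at each. By Chebyshev's inequality, all nodal errors are at most $N^{-2/5}$, except with probability at most $Cm^2N^{-1/5}\le CN^{-1/10}$.

By scaling from the unit cube, nodal values bounded by $u$ give an interpolant bounded by $Cu$, with gradient bounded by $CMu$. The nodal errors therefore contribute at most $CN^{-2/5}$ to the uniform error and $CN^{-7/20}$ to the Lipschitz constant.

Interpolation reproduces the Taylor polynomial of $f$ of degree $10q$ on each sub-box. Applying the same bounds to the Taylor remainder shows that the noiseless interpolation error and its gradient are at most $CM^{-10q}\le CN^{-1/2}$. □

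### 4.3 Upper Bounds on the Performance Indicators

For fixed designs, we use the split into deterministic and stochastic terms from Hunter and Ondes (2023). Every sample mean is weakly dominated by a returned sample mean. Hence, if all sample means have $L_\infty$-error at most $\delta$, then $\Delta\le\Delta(f(\mathcal X_m))+2\delta$. With normal errors and equal allocation over $m\le N$ points, a union bound gives

$$\Delta\le\Delta(f(\mathcal X_m))+C\sqrt{(m\log N)/N}\quad\text{with probability at least }1-1/N.\tag{8}$$

From here on, constants may depend on $\alpha$.

**Theorem 2** Let Assumptions 1 and 2 hold, let $\alpha\in(0,1)$, and let $N$ be sufficiently large. In each case below, there is an algorithm of the form (1) whose stated bound holds with probability at least $1-\alpha$.

1. If the algorithm may depend on $f$, then $\max\{\mathrm{MC},\mathrm{HVD}\}\le CN^{-3/(3d-1)}$. If all Pareto points also satisfy (4) with a common $\kappa$, this bound holds for all four indicators.
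2. Suppose $\mathcal X$ is a box, $f$ is infinitely differentiable near $\mathcal X$, and either $d\ge3$ or every $f_k$ is strongly convex. Then $\max\{\mathrm{MC},\mathrm{HVD}\}\le CN^{-3/(3d-1)}$ for an algorithm that depends only on $N$, $\alpha$, $\mathcal X$, $d$, $b$, and $B$.
3. If the errors are normal, a fixed design depending on $f$ achieves $\max\{\mathrm{MC},\mathrm{HVD}\}\le C(\log N/N)^{1/(d+1)}$.

*Proof.* For Parts 1 and 2, let $w=(H/N)^{3/(3d-1)}$ and $r=w^{1/3}$, so that $rw^{-d}=N/H$. The constant $H$ is chosen below. In Part 1, let $\hat f=f$. In Part 2, obtain $\hat f$ from Lemma 6 and condition on a pilot outcome satisfying its bounds. For large $N$, such outcomes have probability at least $1-\alpha/2$ and satisfy $\sup\|\hat f-f\|_\infty\le r$.

We select points by the rounding device of Papadimitriou and Yannakakis (2000) and Laumanns et al. (2002). Round each $\hat f(x)$ down to $w\mathbb Z^d$. Let $a_1,\dots,a_K$ be the nondominated members of the resulting finite set, and choose $x_i$ whose rounded value is $a_i$. For each $x\in\mathcal X$, there is an $i$ with

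$$a_i\leqq\hat f(x)\quad\text{and}\quad\hat f(x_i)\leqq\hat f(x)+w1_d.\tag{9}$$

Let $\mathcal N_i$ consist of the feasible points within distance $1/N$ of $x_i$. On $\mathcal N_i$, we have $\|f-a_i\|_\infty\le\ell/N+r+w\le2r$ for large $N$.

Run the rule of Lemma 5, stopping it if it needs more than $N/2$ replications. By Markov's inequality, it finishes with probability at least $1-2C/H\ge1-\alpha/2$ for a suitable $H=H(\alpha,d,b,B)$. When it finishes, some $x_i'$ dominates each failed attempt in sample mean. The same holds for each pilot point $x$, by (9), because its sample mean is $\hat f(x)$. Hence $\hat{\mathcal E}(N)=\{x_1',\dots,x_K'\}$, and

$$\Delta\le\Delta(\{f(x_1),\dots,f(x_K)\})+\ell/N.$$

By (3), it suffices to bound the first term on the right by $Cw$.

*Part 1.* That term is at most $w$ by (9). We may take every $x_i$ efficient, since passing to a dominating point cannot change a nondominated rounded value. Then $\operatorname{dist}_p(f(\hat{\mathcal E}(N)),\mathcal P)\le d^{1/p}\ell/N$. With a common $\kappa$, (4) also gives $\operatorname{dist}_p(\mathcal P,f(\hat{\mathcal E}(N)))\le d^{1/p}\kappa\Delta$.

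*Part 2.* If $d\ge3$, then (9) bounds the term by $w+CN^{-2/5}$. This is at most $Cw$ because $3/(3d-1)\le3/8$.

Suppose instead that every $f_k$ is $\mu$-strongly convex. Let $x\in\mathcal E$, take $i$ from (9), and put $D=\|x_i-x\|$. With $\eta=CN^{-7/20}$ from Lemma 6,

$$f(x_i)\leqq f(x)+(w+\eta D)1_d.$$

By convexity, $x$ minimizes some convex combination of the objectives over $\mathcal X$. That combination is $\mu$-strongly convex, so $\mu D^2/2\le w+\eta D$. It follows that

$$\eta D\le\mu D^2/4+\eta^2/\mu\le(w+\eta D)/2+\eta^2/\mu.$$

Thus $w+\eta D\le2w+2\eta^2/\mu$. This is at most $Cw$ because $3/(3d-1)\le3/5<7/10$.

*Part 3.* Construct the $x_i$ as above with $\hat f=f$ and $w=(\log N/N)^{1/(d+1)}$. By (2), $K\le Cw^{-(d-1)}$. Allocate equally over the $x_i$ and apply (8) and (3). □

The common-$\kappa$ condition is compatible with Assumption 3. For $q\ge d-1$, let $A$ be a $d\times q$ matrix with range $1_d^\perp$, and let $\mathcal K$ be a closed ball inside $\mathcal X$. Set $f(x)=Ax+(\|A\|+1)\operatorname{dist}(x,\mathcal K)1_d$. Then $\mathcal E=\mathcal K$, and (4) holds on $\mathcal P$ with $\kappa=d$. Thus the exponent $3/(3d-1)$ in Theorem 1 is best possible for each of the four indicators.

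## 5 THE WORST CASE OVER LIPSCHITZ PROBLEMS

We return to problems about which only Lipschitz continuity is known. Let $\mathcal X=[0,1]^q$ and $z=2\cdot1_d$. Let $\mathcal L$ be the class of objectives that satisfy Assumption 1 with $b=\ell=1$ and have $\mathcal E\subset\operatorname{int}(\mathcal X)$. In this section, neither algorithms nor constants may depend on $f$.

**Theorem 3** Let the errors be normal, let $\alpha\in(0,1)$, and let $N$ be sufficiently large.

1. There is an algorithm of the form (1) such that, for every $f\in\mathcal L$, with probability at least $1-\alpha$,
$$\max\{\mathrm{MC},\mathrm{HVD}\}\le C\min\big\{(\log N/N)^{1/(q+2)},\ N^{-(d-1)/(dq)}\big\}.$$
2. For every algorithm of the form (1), there is $f\in\mathcal L$ such that, with probability at least $1-\alpha$,
$$\min\{\mathrm{MC},\mathrm{HVD}\}\ge c\min\big\{N^{-1/(q+2)},\ N^{-(d-1)/(dq)}(\log N)^{-1/q}\big\}.$$

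*Proof.* For Part 1, we attain each term separately and use the better algorithm. The first term follows from (8) and (3), using a regular grid with $m$ of order $(N/\log N)^{q/(q+2)}$.

For the second term, let $r=1$, $L=\lfloor(N/H)^{1/d}\rfloor$, and $w=1/L$. The coordinate sum takes at most $dL$ values on $\{w,2w,\dots,1\}^d$. Some level set is therefore an antichain $a_1,\dots,a_K$ with $K\ge L^{d-1}/d$. Choose $x_1,\dots,x_K$ so that every feasible point is within $CK^{-1/q}$ of one of them, and define $\mathcal N_i$ as in the proof of Theorem 2.

Since $j_0=1$ and $\|f-a_i\|_\infty\le2$, Lemma 5 applies to every $f\in\mathcal L$, with expected cost at most $CN/H$. For large $H$, the rule finishes within the budget with probability at least $1-\alpha$. It then returns all the $x_i'$, so $\Delta\le CK^{-1/q}+1/N\le CN^{-(d-1)/(dq)}$.

For Part 2, we combine Proposition 1 with a standard testing argument (see Tsybakov 2009). For small $u$, place $J\ge cu^{-q}$ disjoint open balls $\mathcal B_j$ of radius $3u$ in $\mathcal X$. Choose distinct points $c_{j1},\dots,c_{jd}$ at distance less than $u$ from the center of $\mathcal B_j$, and define

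$$f^j_k(x)=-\max\{0,\ 2u-\|x-c_{jk}\|\}.$$

The function $f^j$ vanishes outside $\mathcal B_j$ and is $\leqq-u1_d$ at its center, so $f^j\in\mathcal L$. Let $R_j$ be the event that some returned point lies in $\mathcal B_j$. If $R_j$ fails under $f^j$, the true image of the returned set is $\{0\}$. In that case, $\mathrm{MC}\ge u$ and $\mathrm{HVD}\ge(2+u)^d-2^d\ge u$.

Let $\mathbb P_j$ and $\mathbb P_0$ be the laws of the run under $f^j$ and under $f\equiv0$. Let $N_j$ count the replications in $\mathcal B_j$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le Cu^2\mathrm E_0N_j$. By Pinsker's inequality, the Cauchy–Schwarz inequality, and Proposition 1,

$$\frac1J\sum_{j=1}^J\mathbb P_j(R_j)\le\frac{\mathrm E_0|\hat{\mathcal E}(N)|}{J}+C\sqrt{\frac{u^2N}J}\le Cu^qN^{1-1/d}\log N+C\sqrt{u^{q+2}N}.$$

Take $u$ to be a sufficiently small multiple of the minimum in Part 2. The right side is then at most $\alpha$, so $\mathbb P_j(R_j)\le\alpha$ for some $j$. □

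## 6 CONCLUDING REMARKS

Under our assumptions, the output rule (1) limits convergence to the order $N^{-3/(3d-1)}$, however smooth or well known the objectives are. Proposition 1 uses only the fact that the returned sample means form an antichain, so letting an algorithm discard visited points does not help. A faster rate requires leaving this setting, for example by comparing fitted values or by using common random numbers.

The rule in Lemma 5 is an extremal example, and we do not recommend it for practice. In Theorem 2, it reports sample means that are optimistic by order $N^{-1/(3d-1)}$, and none of the four indicators detects this. This supports the concern of Branke (2023) about indicators computed from true values alone.

We have not determined the logarithmic factors in Theorem 3 or for fixed designs. The optimal rates for a given Pareto set of dimension below $d-1$, and for the coverage error and Hausdorff distance when trade-offs are unbounded, are also not settled here.
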